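# Selecting facets of the 0–1 knapsack polytope with GUB constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well one can select a most violated facet of the 0–1 knapsack polytope with nonoverlapping generalized upper bound constraints. Violation is measured by the ratio of the left-hand side to the right-hand side, and $\varepsilon>0$ is fixed. For a given minimal cover, a lifting order within a factor $1-\varepsilon$ of the best can be found in polynomial time. If the cover is not given, it is NP-hard to distinguish points of the linear relaxation that violate no lifted cover facet from points that violate one by a factor $2-\varepsilon$. No factor above 2 can occur. This difficulty disappears when all facets are admitted. We find in polynomial time a facet, with polynomially bounded integer coefficients, that is within a factor $1-\varepsilon$ of the most violated one. The degrees of the polynomials depend on $\varepsilon$.

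*Keywords:* Cover facets; Knapsack polytope; GUB constraints; Separation; Approximation

## 1. Introduction

Cutting plane algorithms for 0–1 integer programs try to cut off a fractional point with a facet of the polytope defined by a single row. Nemhauser and Vance [15] described the integer facets lifted from a minimal cover when the row comes with nonoverlapping *generalized upper bound* (GUB) constraints. They also proposed a heuristic for picking a most violated one. We ask how well such a selection can be made in polynomial time.

Let $N=\{1,\dots,n\}$ be partitioned into GUBs $S_l$, $l\in L$. Let $P$ be the convex hull of the solutions of

$$\sum_{j\in N}a_jx_j\le b,\qquad \sum_{j\in S_l}x_j\le 1\quad\forall l\in L,\qquad x\in\{0,1\}^N, \tag{1}$$

where the data are integers and $0<a_j\le b$. Singleton GUBs give the ordinary knapsack polytope.

The *depth* at $x^*\ge0$ of a valid inequality $\pi x\le\pi_0$, with $\pi_0>0$, is $\pi x^*/\pi_0$. Let $d(x^*)$ be the largest depth of a facet. Then $x^*\in P$ if and only if $d(x^*)\le1$. Every point of the linear relaxation has $d(x^*)\le2$, because a vertex of the relaxation is fractional in at most one GUB.

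A *cover* is a set $C$ of items from distinct GUBs whose weight exceeds $b$. Suppose $C$ is minimal and $|C|=r$. Lifting the other variables from zero one at a time [16] gives a facet-defining *lifted cover inequality* (LCI)

$$\sum_{j\in C}x_j+\sum_{j\notin C}\alpha_jx_j\le r-1.$$

Let $\beta_j$ be the largest $h$ such that the $h$ heaviest members of $C$ weigh at most $a_j$ in total. Call $S\subseteq N\setminus C$ *independent* if $\sum_Cx_j+\sum_S(\beta_j+1)x_j\le r-1$ is valid. Extending Balas [1] and Balas and Zemel [2], Nemhauser and Vance showed that the LCIs are exactly the inequalities with $\alpha_j=\beta_j+1$ on a maximal independent set and $\alpha_j=\beta_j$ elsewhere.

An LCI is easy to compute once the cover and the order are fixed [18]. Finding a violated cover inequality or LCI is NP-hard [12, 13]. If variables may also be lifted from one, even the coefficients are NP-hard to compute [8]. Recognizing general facets is $\mathrm D^p$-complete, and testing membership in $P$ is NP-complete [7].

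Another approach is to separate over $P$ itself. This can be done exactly in pseudopolynomial time [6]. It can be done approximately in polynomial time, and valid inequalities with small coefficients suffice to approximate the polytope [4]. These inequalities need not define facets, however. The general method for tilting a cut into a facet [9] requires exact optimization over $P$.

Here we settle the approximation of depth for three families of facets.

- Among all facets, a deepest one can be approximated within any fixed factor $1-\varepsilon$ in polynomial time.
- The same holds among the LCIs of a given cover. When the $\beta_j$ are bounded, the maximum weight independent set problem of [15] has a fully polynomial approximation scheme.
- Among all LCIs, no factor better than the trivial factor 2 is possible at points of the linear relaxation, unless P = NP.

The first result is a finite, algorithmic counterpart of the theorem of Basu, Hildebrand and Molinaro [3] that continuous minimal cut-generating functions for the one-row group problem are close to extreme ones. Its exponent grows very quickly with $1/\varepsilon$, and we do not claim that the algorithm is practical.

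Section 2 treats general facets. Section 3 gives an example in which they are much deeper than LCIs. Section 4 contains the two results on LCIs.

## 2. Deep facets of the 0–1 knapsack polytope with nonoverlapping GUB constraints

A set of items is *feasible* if its incidence vector satisfies (1). Write $\pi(S)=\sum_{j\in S}\pi_j$, and for $I\subseteq N$ let

$$P_I^\circ=\{\pi\in\mathbb R^I:\ \pi(S)\le1\text{ for all feasible }S\subseteq I\}.$$

The vertices of $P_I^\circ$ lie in $[0,1]^I$. They are the vectors $\pi$ for which $\pi x\le1$ defines a facet of the restriction of $P$ to $I$. We give each GUB an *empty item* of weight and coefficient zero, and we fix one order of all items by nondecreasing weight.

The idea of the construction is as follows. It is enough to keep a bounded number of items with large coefficients. Each choice among them leaves some capacity for the small items, and near that capacity the small coefficients are roughly proportional to the weights. Ordinary lifting fails for a small item that is packed under one choice and omitted under another, since fixing it destroys one of the two tight solutions. We therefore tie such items into bundles, fix the total coefficient of each bundle, and detach the members one at a time. All but boundedly many of them acquire a tight constraint of their own. A linear program of bounded dimension then removes the remaining degrees of freedom.

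**Theorem 1.** *For each fixed $\varepsilon>0$ there is a polynomial-time algorithm that, given (1) and a rational $x^*\ge0$, returns a facet-defining inequality $\pi x\le\pi_0$ of $P$ of depth at least $(1-\varepsilon)d(x^*)$. Its coefficients are integers with $0\le\pi_j\le\pi_0\le(2n)^{c(\varepsilon)}$, where $c(\varepsilon)$ depends only on $\varepsilon$.*

**Proof.** Assume that $x^*\ne0$ and that $1/\varepsilon$ is a large integer. We use constants

$$\sigma,\quad\kappa,\quad\chi,\quad1/\Gamma,\quad1/M,\quad\delta,$$

each sufficiently small in terms of $\varepsilon$ and its predecessors, with $\Gamma$ and $M$ powers of 4. Thus $\delta$ is a function $\delta(\sigma)$ of $\sigma$. Constants in $O(\cdot)$ depend only on $\varepsilon,\sigma,\kappa$. A *bounded* quantity may depend on all the constants, but not on the instance.

Run the ellipsoid method [11] with the approximation scheme for the multiple-choice knapsack problem [14] as its oracle. This gives a nonnegative $p\in P_N^\circ$ with $px^*\ge(1-\varepsilon)d(x^*)$. Scale $x^*$ to a point $x$ with $px=1-\varepsilon$, so that $x\in P$. We call $p_j$ the *profit* and $x_j$ the *mass* of item $j$.

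We shall change profits, delete items and move mass. A change is *affordable* if it lowers $px$ by at most an absolute constant times $\varepsilon$. It suffices to reach a facet through an absolute number of affordable changes.

### Step 1. Big and small items

For some $i$ with $1\le i\le1/\varepsilon$, the items with $\varepsilon^{i+1}<p_j\le\varepsilon^i$ contribute at most $\varepsilon$ to $px$. Delete them, and let $J=\{j:p_j\le\varepsilon^{i+1}\}$. Let $\varphi(r)$ be the optimal profit of the linear relaxation on $J$ with capacity $r$.

A feasible set $B$ disjoint from $J$ meets at most $\varepsilon^{-i}$ GUBs. Discarding these GUBs and the one fractional GUB gives $p(B)+\varphi(b-a(B))\le1+2\varepsilon$. After multiplying $p$ by $1-3\varepsilon$, every such $B$ satisfies

$$p(B)+\varphi(b-a(B))\le1-\varepsilon. \tag{2}$$

In each GUB, raise the profits on $J$ to their least concave nondecreasing majorant as a function of weight. This leaves $\varphi$ unchanged. Scan these items upward, and delete any whose weight is less than $1+\varepsilon$ times that of the last item kept, passing its mass to that item. By concavity this is affordable.

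For $j\in J$, *step $j$* leads to $j$ from the preceding member of $J$ in its GUB, or from the empty item. Its *length* $\ell_j\ge\varepsilon a_j/2$ is the difference of the two weights. Its *profit* is the difference of the two profits, and its *slope* is profit divided by length. Let $y_j$ be the mass of $j$ and of the later members of $J$ in its GUB. The *class* of the step is $h_j=\lfloor y_j/\varepsilon\rfloor$. Lay the steps end to end from 0, by decreasing class and within a class by increasing $a_j$.

**Lemma 2.** *Suppose $|y_j-\varepsilon h_j|\le\varepsilon$ for all $j\in J$. Let $\psi\ge\varphi$ be concave, nondecreasing and affine on $[b,\infty)$, with $\psi(b)\le1$. Give each step as its new profit the increase of $\psi$ over its interval, and add $\psi(0)$ to the first step. Then the new $\varphi$ is at most $\psi$, and $px$ falls by at most $2\varepsilon$. This remains true if the total of each class is spread over it at a uniform slope.*

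**Proof.** The new slopes are nonincreasing, which gives the first assertion.

Let $U_t$ consist of the steps with $y_j\ge t$. The contribution of $J$ to $px$ is the integral over $0<t\le1$ of the profit of $U_t$. Subtract $\rho\ell_j$ from every old and new step profit, where $\rho$ is the final slope of $\psi$. The new profits stay nonnegative, and $\psi(r)-\rho r$ is nondecreasing and at most 1.

Some union of initial classes lies between $U_{t+2\varepsilon}$ and $U_t$. Hence the new profit of $U_t$ is at least the old profit of $U_{t+2\varepsilon}$. The old profit of each $U_t$ is at most 1, and integration completes the proof. □

Apply the lemma with uniform slopes, taking $\psi=\varphi$ on $[0,b]$ and continuing it linearly. Inequality (2) persists, so $p$ is still valid.

Put $\sigma_0=\varepsilon^{1+1/\varepsilon}$ and $\sigma_{i+1}=\delta(\sigma_i)$. For some $\sigma=\sigma_i$ with $i<1/\varepsilon$, the items with $\delta<\max(p_j,a_j/b)\le\sigma$ contribute at most $\varepsilon$. Call the items above this range *big* and those below it *small*. Delete the items within the range, passing their mass to the heaviest small item of their GUB if there is one. A feasible set has at most $k=\lceil2/\sigma\rceil$ big items, so their total mass is at most $k$.

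Round the big profits down to multiples of $\varepsilon/k$, and put $T=k^2/\varepsilon$. For each rounded value, scan its items by increasing weight. Keep an item if fewer than $T$ have been kept and none of those is in its GUB. The mass of an omitted item goes to the item kept from its GUB if there is one. Otherwise it is spread equally over the $T$ kept items, which are then no heavier than it.

Delete the small items of each GUB that contains a kept big item or had big mass above $\varepsilon$. This costs $O(\delta)$. From now on $J$ is the set of remaining small items, with their classes unchanged. Inequality (2) still holds, and each $y_j$ has fallen by at most $\varepsilon$.

To *drop* a small item is to delete it, pass its mass to its predecessor, and merge its step into the next step of its GUB, if any. That step keeps its class and slope. Dropping changes no surviving $y_j$ and raises no item's profit. It lowers $px$ by at most the profit of the dropped step.

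Drop all items in classes of total step profit below $\varepsilon^2$. Every change in Step 1 is affordable.

### Step 2. The tight choices of big items

Let $W$ be the total length of the steps. For each feasible set $B$ of big items, put $r_B=b-a(B)$, $r_B^+=(1+\varepsilon/4)r_B$ and $\omega_B=1-p(B)$. Define a line $L_B$ according to three cases.

(a) Some step $j$ starting in $[0,r_B^+]$ has $a_j>r_B/M$. Then $L_B$ has slope $1/(M^2a_j)$ and passes through $(r_B,\omega_B-\varepsilon/4)$.

(b) There is no such step, and $r_B^+\ge W$. Then $L_B$ is the constant $\omega_B-\varepsilon/4$.

(c) Otherwise $L_B$ passes through $(r_B,\omega_B)$ with slope $\varphi'(r_B)+\kappa/r_B$, where $\varphi'$ is the right derivative.

Let $G_B=\omega_B-\varphi(r_B)$. Raise the big profits one at a time, by at most $\varepsilon/4$ in total, so that

$$|G_B-G_{B'}|\ge2\kappa,\qquad|L_{B'}(r_B)-\omega_B|\ge\kappa\qquad(B\ne B').$$

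This is possible because each condition excludes an interval of length at most $4\kappa$ for the last item in which $B$ and $B'$ differ. Now $G_B\ge3\varepsilon/4$.

Every line lies above $\varphi$ on $[0,\infty)$. In case (c), $L_B\ge\varphi+G_B-\kappa$. In the other cases, $\varphi\le\omega_B-\varepsilon/2\le L_B$ on $[0,r_B^+]$. Beyond $r_B^+$ the slope of $\varphi$ is at most $\delta/\ell_j$ in case (a), and zero in case (b).

Select all lines of types (a) and (b). Then scan the sets of type (c) by increasing $G_B$, and select $L_B$ if $(r_B,\omega_B)$ lies strictly below all lines selected so far. Let $\psi$ be the minimum of the selected lines on $[0,b]$, continued linearly. Considering $B=\emptyset$ shows that $\psi(b)\le1$.

Let $B_1,\dots,B_m$ be the selected sets of type (c), with capacities $r_1<\dots<r_m$, heights $\omega_c$ and slopes $\rho_c$. Every other $B$ satisfies

$$\psi(r_B)\le\omega_B-\kappa. \tag{3}$$

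At $r_c$, every selected line other than $L_{B_c}$ is at least $\omega_c+\kappa$. For lines selected later this follows from the order of the $G_B$. All lines are nondecreasing and nonnegative at 0, so $\psi=L_{B_c}$ on $[(1-\kappa/2)r_c,(1+\kappa/2)r_c]$. Comparing consecutive lines at $r_c$ and $r_{c+1}$ gives the last of the inequalities

$$\kappa\le\rho_cr_c\le1,\qquad\rho_{c+1}\le(1-\kappa)\rho_c. \tag{4}$$

Apply Lemma 2 to $\psi$. Call a step $j$ other than the first, and also item $j$, *$c$-regular* if $\psi=L_{B_c}$ on its interval and $a_j\le r_c/M$. The steps that start before $b$ have total profit at most 2. Apart from the first step and those containing a breakpoint of $\psi$, the steps that are not regular are of three kinds.

- A step on $L_{B_c}$ with $a_j>r_c/M$ has profit at least $\varepsilon\kappa/(2M)$. It starts before $b$, since otherwise $\rho_cb\le1$ and $a_j\le\delta b\le r_c/M$. So there are boundedly many.
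- A line of type (a), defined by step $j$, exceeds 1 beyond $2M^2a_j<b$. Its steps before $j$ have total profit at most $2/M$. The class of $j$ has length at least $\varepsilon^2\ell_j/\delta>2M^2a_j$. Hence the line's remaining steps are in that class and have length at least $\varepsilon a_j/2$. Again there are boundedly many.
- Steps on a line of type (b) have profit zero.

Drop the steps of zero profit, the steps before $j$ in the second case, and all steps that are not regular and have profit below $1/(nM)$. Boundedly many steps that are not regular remain. Call them *exceptional*.

At most $2\sqrt M$ GUBs have exceptional profit above $1/\sqrt M$. Drop their regular items, at a cost of at most $m/M$ per GUB. In a GUB that still has a regular item, every profit is now at most $2/\sqrt M$.

If $m=0$, boundedly many items remain. We then maximize $\pi x$ over their polyhedron $P_I^\circ$ and go to the final lifting in Step 6. So assume $m\ge1$.

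### Step 3. Base solutions

The letter $w$ always denotes a power of two. Let $R_c\in[r_c,2r_c)$ be a power of two. For $c=1,\dots,m$ in turn, let $g_c$ be the least power of two with the following property: for all $w\in[g_c,R_c/M]$, the $c$-regular steps with $a_j\le w$ have total length at least $R_c(w/R_c)^{1/8}$. Then $R_cn^{-8/7}\le g_c\le R_c/M$. Drop the $c$-regular items of weight at most $g_c/2$. This costs $O(M^{-1/8})$.

*Spare items.* The *candidates* for $c$ form the shortest initial segment of the $c$-regular items whose steps have total length at least $R_cM^{-1/8}/13$. Fix $w\in[g_c,R_c/M]$ and put $v=w/R_c$. Take from each GUB its heaviest candidate of weight at most $w$. These items weigh at least $R_cv^{1/8}/13$ in total.

Offer each GUB at random to at most one pair $(c,w)$, with probability between $v^{1/16}$ and $2v^{1/16}$. By Chebyshev's inequality, the pair receives candidate weight below $R_cv^{1/4}$ with probability $O(v^{13/16})$. These probabilities sum to less than $1/4$. By Markov's inequality, with probability at least $1/2$ the offered GUBs account for only $O(M^{-1/16})$ of $px$ and of the profit of the steps starting before $2b$. Pairwise independence suffices, so a good outcome can be found in a sample space of polynomial size.

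Each pair accepts GUBs until the weight reaches $R_cv^{1/4}$. In an accepted GUB, delete everything except the candidate. It becomes a *spare* for $c$, with mass zero and a single step of slope $\rho_c$.

*Portions.* In any other GUB of small items the $c$-regular steps are consecutive. They form its *$c$-portion*, which runs from a *bottom* item to a *top* item. If there are no such steps, both words refer to the item reached by the steps that started before $r_c$.

The base $V_c$ takes the top or the bottom from each of these GUBs, and the portion is then *in* or *out*, respectively. The base also contains the spares for every $i<c$, and none for $i>c$. Taking all bottoms gives weight at most $(1-\kappa/4)r_c$. Taking all tops gives at least $(1+\kappa/4)r_c$.

Choose $V_c$ so that $r_c-a(V_c)$ is within $r_c/M$ of half the total weight of the spares for $c$. The in-portions and the out-portions then each have total length at least $\kappa r_c/5$. From each in-portion, drop the interior items that weigh less than $\chi$ times its top. This costs $O(\chi)$.

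*Guards.* A *move* from $V_c$ replaces its item in one GUB by another item, possibly the empty one. The *shift* $t$ of the move is the change in weight. For now, count a spare for $c$ as offering moves of both signs.

Cut $\{t:g_c/\Gamma\le|t|\le\Gamma^2g_c\}$ into $O(\Gamma\log\Gamma)$ intervals, on each of which $|t|$ varies by a factor at most $1+1/\Gamma$. For each $c$ and each interval, choose $\Gamma^3$ moves with shift in the interval, or as many as possible. Always take the least shift available in a GUB that has a regular item or spare and has not been chosen before.

In a chosen GUB keep only the two items of the move, with mass zero. The step between them is a *guard* for $c$ and gets slope $\rho_c$. If the lighter item is not empty, the step below it becomes exceptional, with profit $1/\sqrt M$. That step has length $O(\Gamma^2g_c)$, so its slope far exceeds $\rho_c$. For $i\ne c$, the base $V_i$ now takes the steps of this GUB with slope at least $\rho_i$. Altogether $a(V_i)$ changes by $O(\Gamma^5R_i/\sqrt M)$, and $px$ by $O(\Gamma^5/\sqrt M)$.

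*Filling the capacity.* Deal the remaining spares for $c$ cyclically, in order of weight, into three lists. For each list and each $w\in[g_c,R_c/M]$,

$$\text{its members of weight at most }w\text{ weigh at least }\tfrac14R_c(w/R_c)^{1/4}\text{ in total.} \tag{5}$$

Leave the first list out of $V_c$ and put the second in. The unused capacity is now positive and less than the weight of the third list. Scan that list from its heaviest member down, inserting each item that fits. By (5), the last rejected item weighs at most $g_c$. Thus

$$0\le s_c:=r_c-a(V_c)<g_c.$$

In each of the first two lists, designate $12\Gamma^2$ members of weight at most $g_c$ as *seeds*.

The quantity $p(V_c)-\rho_ca(V_c)$ is the sum over all steps of the positive part of profit minus $\rho_c$ times length. Just after the second use of Lemma 2 this sum was $L_{B_c}(0)$. Each later change altered it by at most the profit involved. Hence $p(V_c)=\omega_c+O(\chi)$.

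### Step 4. Edges and bundles

We describe a coefficient vector $\pi$ on the small items by its differences along *edges*. Each exceptional step, guard and step of a spare is an edge. In a $c$-portion, the item in $V_c$ is joined by an edge to each of the other items. These last edges, and the guards and spares for $c$, *belong to $c$*. In each GUB the edges form a spanning tree that includes the empty item.

An edge $e$ has *length* $\ell_e$ and *value* $\pi_e$. These are the differences in weight and in coefficient between its heavier and lighter ends. Its *scale* $w_e$ is the least power of two that is at least the weight of its heavier end. Thus $\varepsilon w_e/4\le\ell_e\le w_e$.

Exceptional edges, guards and seeds are *settled* from the start. All other edges are *waiting*. Put $V_0=\emptyset$, $\omega_0=0$, $\rho_0=\infty$ and $\rho_{m+1}=0$. For $0\le c<m$, *bundle $c$* consists of the waiting edges on the tree paths from $V_c$ to $V_{c+1}$.

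Order the paths that meet bundle $c$ by their upper ends. Give a path of length $\ell$ the *size* $f=\min(\rho_c\ell,4/\sqrt M)$. Its profit is at most $f$, and $\rho_{c+1}\ell\le(1-\kappa)f$.

Put $M'=\lceil\chi\sqrt M\rceil$. Take the shortest final segment with at least $M'$ paths and total size at least $\chi^2$. Its total size is at most $5\chi$. Replace each of its paths by one waiting *buffer edge*, deleting the items between its ends and passing their mass to the lower end.

The out-portions for $c\ge1$ whose tops are not candidates have total profit at least $\kappa^2/6>5\chi$. The same holds for the in-portions for $c+1$. So the segment exists and is preceded by paths containing such portions. It therefore contains no spare, and its edges have scale at least $g_{c+1}$ and, if $c\ge1$, at least $g_c$.

Suppose a buffer edge $e$ is not among the last $M'$. Then the segment has total size at most $2\chi^2$, and every later edge has size at least $\varepsilon f_e/2$. Consequently

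$$f_e=O(\chi/\sqrt M),\qquad f_e=\rho_c\ell_e,\qquad w_e\le R_c/\sqrt M. \tag{6}$$

In particular this cannot happen for $c=0$.

Give each edge on a path from $V_c$ to $V_{c+1}$ a *target*:

- $\rho_i\ell_e$ if it belongs to $i$;
- $(\rho_{c+1}\ell_e+f_e)/2$ if it is a buffer edge;
- the point of $[\rho_{c+1}\ell_e,\rho_c\ell_e]$ nearest to its profit if it is exceptional. Exceptional edges above $V_m$ use this rule with $c=m$.

For $c<m$ the targets sum to $\omega_{c+1}-\omega_c+O(\chi)$. This sum is a continuous piecewise linear function of the slopes. It changes at most proportionally with $\rho_c$, and it increases with $\rho_{c+1}$ at rate at least $\kappa r_{c+1}/6$.

We can therefore multiply $\rho_1,\dots,\rho_m$ in turn by factors $1+O(\chi)$ so that each sum equals $\omega_{c+1}-\omega_c$ exactly. From now on slopes, sizes and targets have these new values. The estimates above change only by factors $1+O(\chi)$.

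### Step 5. Validity

If a move from $V_c$ has shift $t$ and increases the total coefficient by $\Delta$, its *cost* is $t-\Delta/\rho_c$. Its *rate* is its cost divided by $|t|$. We use these words also for the edges and steps into which a move divides. An *edge at $c$* is an edge that belongs to $c$, or a buffer edge of bundle $c-1$ or $c$. It has one end in $V_c$ and so defines a move.

For a power of two $w$, put

$$\bar w=\min(w,R_c/\sqrt M),\qquad\gamma_c(w)=\max(g_c,\bar w^2/R_c),\qquad\eta_c(w)=\frac6\Gamma+\Gamma\sum_{\Gamma^2g_c<w'\le\bar w}\frac{\gamma_c(w')}{w'},$$

where $w'$ runs over powers of two. The function $\eta_c$ is nondecreasing and at most $8/\Gamma$. Put $\eta_0=0$ and $\lambda=\Gamma^{-1/2}$.

In Step 6 each waiting edge becomes settled. Either it is *lifted at* some $c$, in which case $g_c\le w_e\le R_c/\sqrt M$, or it is a buffer edge and is *released*. Call $\pi$ *admissible* if the following hold.

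1. Each big item has $p_j\le\pi_j\le p_j+1/M$.
2. Each exceptional edge is within a factor $1\pm2\lambda$ of its target. Its slope lies in $[(1+\lambda)\rho_{c+1},(1-\lambda)\rho_c]$, for the $c$ used in that target.
3. Seeds have rate in $[0,1/\Gamma^2]$, and guards have rate in $[2/\Gamma,3/\Gamma]$.
4. A waiting edge that belongs to $c$ has rate $\eta_c(w_e)$. An edge lifted at $c$ has rate in $[-20/\Gamma,\eta_c(w_e)]$.
5. A waiting or released buffer edge of bundle $c$ has its value in the *range* $[(1+\eta_{c+1}(w_e))\rho_{c+1}\ell_e,\ (1-\eta_c(w_e))f_e]$.
6. $\rho_cs_c\le1-\pi(B_c\cup V_c)\le\rho_c(s_c+g_c)$ for all $c$.

If $S$ arises from $B_c\cup V_c$ by a set $Q$ of moves, condition 6 gives

$$0\le\frac{1-\pi(S)}{\rho_c}-\bigl(s_c-t(Q)+\operatorname{cost}(Q)\bigr)\le g_c. \tag{7}$$

The set $S$ is feasible exactly when $t(Q)\le s_c$.

A feasible set is *visible* if the tree paths to its items use each bundle entirely or not at all, and use no other waiting edge. In the next two lemmas, $\pi$ is admissible and $\pi(S)\le1$ for all visible $S$. Also, all lifted edges have scale at most $w$, and all waiting edges have scale at least $w$. For $w\ge g_c$, put $\gamma=\gamma_c(w)$, $K=\max(\Gamma^2g_c,\bar w)$, and

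$$\tau=\begin{cases}1/\Gamma&\text{if }w\le\Gamma^2g_c,\\ \eta_c(\bar w/2)+7\gamma/\bar w&\text{otherwise.}\end{cases}$$

**Lemma 3.** *Let $w\ge g_c$. Let $Q$ consist of settled edges at $c$, from distinct GUBs, each of length at most $K$. Then $\operatorname{cost}(Q)\ge-\tau|t(Q)|-7\gamma$.*

**Proof.** If $w\le\Gamma^2g_c$, let the *reserve* consist of the seeds, and put $\mu=1/\Gamma^2$. Otherwise let it consist of the members of the first two lists of weight at most $\gamma$, and put $\mu=\eta_c(\bar w/2)$. Reserve edges are settled, have length at most $\gamma$, and have rate at most $\mu$. Those of either sign have total length at least $6K$, by the choice of the seeds or by (5). Each is alone in its GUB.

Call a set of settled edges at $c$, from distinct GUBs, *balanced* if its shift lies in $[-\gamma,0]$. It yields a visible feasible set, so by (7) its cost is at least $-3\gamma$.

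Suppose first that $|t(Q)|\le2K$ and that $Q$ is not balanced. Let $Z$ consist of the reserve edges whose sign is opposite to that of $t(Q)$. If $Q\cap Z$ has length above $3K$, take edges of $Q$ of the other sign with total length in $[2K,3K]$. Complete them to a balanced set using edges of $Q\cap Z$, and remove that set from $Q$.

Whether or not this was needed, the unused edges of $Z$ now suffice to balance what remains. The added length is at most $|t(Q)|+2\gamma$. Therefore

$$\operatorname{cost}(Q)\ge-6\gamma-\mu(|t(Q)|+2\gamma)\ge-\mu|t(Q)|-7\gamma.$$

For general $Q$, repeatedly remove edges with the sign of $t(Q)$ and total length in $[K,2K]$, until the shift is at most $2K$ in absolute value. This gives at most $1+|t(Q)|/K$ parts, whose shifts all have the same sign. Add their bounds and use $\mu+7\gamma/K\le\tau$. □

**Lemma 4.** *We have $\pi(S)\le1$ for every feasible set $S$ of remaining items.*

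**Proof.** The value of step $j$ in a $c$-portion is a signed sum of at most two edge values, and those edges have length at most $a_j/\chi$. So its slope under $\pi$ is within a factor $1\pm\lambda$ of $\rho_c$. Buffer edges and the GUBs of guards contribute $O(\chi)$ in all. It follows that $\pi(S)\le p(S)+O(\chi)$, for the profits $p$ of Step 2. By (3), this proves the lemma unless the big items of $S$ form some $B_c$.

Suppose then that $S$ maximizes $\pi(S)$, that $\pi(S)>1$, and that $S$ arises from $B_c\cup V_c$ by moves $Q$. Each move consists of at most one *first edge* at $c$, followed by a *remainder* of steps in the same direction. We count a buffer edge lifted at an index other than $c$ as part of the remainder. By (4), admissibility and the slope estimate above, every step of a remainder has rate at least $\lambda$.

If no edge has been lifted at $c$, all costs are nonnegative, contrary to (7). So $w\ge g_c$.

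Since $S$ is not visible, the tree path of some move $q\in Q$ contains a waiting edge. We claim that

$$|t(q)|\ge\varepsilon\chi w/4,\qquad\operatorname{cost}(q)\ge\eta_c(w)|t(q)|. \tag{8}$$

This is immediate if the first edge is waiting. Otherwise the remainder covers the whole length of a waiting edge, or the top step of its portion, or the bottom step of its in-portion. In each case the remainder has length at least $\varepsilon\chi w/4$. A first edge of scale above $w$ is released and has rate at least $\eta_c(w)$. Any other first edge has length at most $w$ and rate at least $-20/\Gamma$. Since $\lambda\varepsilon\chi$ is much larger than $1/\Gamma$, (8) follows.

Next we find $Q^*\subseteq Q$ such that

$$\operatorname{cost}(Q^*)\ge\tau\sum_{q'\in Q^*}|t(q')|+8\gamma. \tag{9}$$

If $w>\Gamma^2g_c$, then $\eta_c(w)-\tau=(\Gamma-7)\gamma/\bar w$, and $Q^*=\{q\}$ works by (8). It also works if $w\le\Gamma^2g_c<|t(q)|$, for then $\gamma=g_c$ and $\eta_c(w)-\tau=5/\Gamma$.

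In the remaining case $t(q)$ lies in one of the intervals of Step 3. That interval has $\Gamma^3$ guards with shift at most $t(q)$. Their rates are at most $3/\Gamma$, while $q$ has rate at least $6/\Gamma$. Replacing $q$ by any one of them would therefore increase $\pi(S)$ without increasing the weight. So $Q$ already has a move in each of their GUBs.

If each of these moves crosses its guard, together they satisfy (9), with $\Gamma g_c$ in place of $8\gamma$. Otherwise one of them removes the exceptional step below a guard. That step has value at least $1/(2\sqrt M)$ and length $O(\Gamma^2R_c/M)$, so this move alone satisfies (9).

Let $Q_1$ consist of the first edges of moves outside $Q^*$ that are settled and have length at most $K$. Every other part of those moves has rate at least $\tau$. Let $\ell'$ be the total length of everything in $Q$ except $Q_1$, and put $s=s_c-t(Q)\ge0$. Then $|t(Q_1)|\le s+s_c+\ell'$. By (7), (9) and Lemma 3,

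$$\frac{1-\pi(S)}{\rho_c}\ge s-\tau(s+s_c+\ell')-7\gamma+\tau\ell'+8\gamma\ge0.$$

This is a contradiction. □

### Step 6. Lifting

Use as coordinates the coefficients of the big items, the values of the settled edges, and the total value of each bundle. They determine $\pi(S)$ for every visible $S$. We maintain a simplex $\Theta$ in these coordinates with two properties.

- Every point of $\Theta$ satisfies the visible constraints and extends to an admissible vector.
- The affine hull of $\Theta$ is the solution set of some equations $\pi(S)=1$ with $S$ visible.

Let $D$ be a common denominator of the vertices of $\Theta$.

For a buffer edge $e$, let $u_e$ be the width of its range, so that $\kappa f_e/4\le u_e\le f_e$. For a bundle, let $u$ be the total width of its waiting buffer edges. The coordinates and condition 4 determine the total value of these edges. Let $z$ be that total minus the sum of the midpoints of their ranges. Condition 5 can be met exactly when $|z|\le u/2$. We shall keep $|z|\le u/10$.

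*The initial simplex.* Conditions 1, 2, 3 and 6 define a polytope of bounded dimension that contains a cube of inverse polynomial side. Take a full-dimensional simplex in it with $D$ polynomial in $n$. By the choice of the targets, $z=O(\lambda)$, while $u\ge\kappa\chi^2/5$. All costs are nonnegative, so all constraints hold, as at the start of the proof of Lemma 4.

Process the waiting edges in the order of their heavier ends. Let $e$ be the next one and put $w=w_e$. If $e$ belongs to $c$, we lift it at $c$. In each bundle these edges precede the buffer edges, and together they change $z$ by $O(1/\Gamma)$.

*Choosing where to lift a buffer edge.* When the first buffer edge of bundle $c$ is reached, shrink $\Theta$ toward a vertex by a factor 100. Do so again whenever $u$ has halved since the last such shrinking. Suppose more than $M'$ edges of the bundle are waiting. Lift $e$ at $c$ if $z>0$ at the first vertex of $\Theta$, and at $c+1$ otherwise. Either choice is allowed by (6), and $u_e=O(u/M')$.

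Lifting will place $\pi_e$ at the corresponding end of its range or beyond it by $O(u_e/\Gamma)$. Hence between shrinkings $z$ varies over $\Theta$ by at most $u/20$. Where $z$ has the sign seen at the first vertex, $|z|$ falls by at least $u_e/2$ or ends below $u_e$. Elsewhere it ends below $u/20+u_e$. Thus $|z|\le u/10$ is preserved.

*Releasing.* If $e$ is the first of the last $M'$ edges of its bundle, release all of them. At each vertex of $\Theta$, distribute the bundle total among them well inside their ranges. Add $M'-1$ further vertices by small transfers between these edges. By Lemma 4 the new simplex has both required properties, with the same equations. The denominator grows by a polynomial factor.

*Lifting $e$ at $c$.* Every $\theta\in\Theta$ has an admissible extension in which $e$ has rate $\eta_c(w)$. By Lemma 4 this extension is valid. Declare $e$ settled, so that more sets become visible.

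Each visible constraint now reads $h(\theta)+s\pi_e\le1$ with $s\in\{0,\pm1\}$. On $\Theta$, the function $h$ is determined by its values at the vertices. These are multiples of $1/D$ of absolute value $O(n)$. Enumerate which bundles are used, and run through the GUBs recording the least weight for each vector of values. This lists all distinct constraints in time polynomial in $D$ and the input size, since $\dim\Theta$ is bounded.

Let $\nu(\theta)\in[-\infty,\eta_c(w)]$ be the least rate of $e$ that these constraints permit. The function $\nu$ is convex, and all rates between $\nu(\theta)$ and $\eta_c(w)$ are permitted. Fix a value of $\pi_e$ that is a multiple of $1/D$ and has rate $\nu_0\in[-20/\Gamma,-19/\Gamma]$. One exists if the initial $D$ is large enough. There are three cases.

(i) $\nu\ge\nu_0$ on $\Theta$, and a single constraint determines $\nu$ throughout. Replace $\Theta$ by the graph of $\nu$. We gain one coordinate and one equation, and $D$ does not change.

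(ii) $\nu\ge\nu_0$ on $\Theta$, but no single constraint determines it. Then at some $\theta$ in the relative interior of $\Theta$, two constraints that differ on $\Theta$ both determine $\nu(\theta)$. Consider the polyhedron that the visible constraints define over $\Theta$, and take its smallest face containing this point of the graph. That face has dimension less than $\dim\Theta$. Since $\theta$ is relatively interior, its affine hull is defined by the old equations and visible constraints alone. Replace $\Theta$ by a simplex spanned by vertices of this face and having the same affine hull.

(iii) $\nu<\nu_0$ somewhere. Shrink $\Theta$ by a factor 10 toward a vertex of $\{\theta\in\Theta:\nu(\theta)\le\nu_0\}$. By convexity, $\nu\le-16/\Gamma$ on the result. Take a full-dimensional simplex in its product with the interval of rates $[-16/\Gamma,-15/\Gamma]$. The dimension rises by one, and no equation is added.

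Case (iii) occurs boundedly often. By Lemma 3, edges so treated at $c$ that lie in distinct GUBs have total length at most $\Gamma\gamma$. If $w>\Gamma^2g_c$, then $\Gamma\gamma\le w/\Gamma<\ell_e$, so the case is impossible. If $w\le\Gamma^2g_c$, then $\gamma=g_c$ and each such edge has length at least $\varepsilon g_c/4$. Moreover, each GUB has boundedly many edges at $c$ of these scales, because its weights grow geometrically.

It follows that $\dim\Theta$ stays bounded and that case (ii) also occurs boundedly often. By Cramer's rule, each occurrence of (ii) or (iii) replaces $D$ by at most a bounded power of $nD$. Every width is at least inverse polynomial, so the shrinkings by a factor 100 number at most a bounded multiple of $\log 2n$. Thus $D$ remains polynomial in $n$.

*The facet.* At the end no edge is waiting. Let $I$ be the set of remaining items. Then $\Theta\subseteq P_I^\circ$, and the affine hull of $\Theta$ meets $P_I^\circ$ in a face. By admissibility, every point of $\Theta$ has $\pi x\ge(1-O(\chi))px-O(\chi)$.

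Maximize $\pi x$ over this face. This is a linear program in boundedly many variables, whose constraints can be listed as above. An optimal vertex is a vertex of $P_I^\circ$, and its denominator is polynomial in $n$.

Finally, lift the deleted items sequentially, starting with the big ones. This preserves the denominator, takes polynomial time by dynamic programming, and gives a facet of $P$ [16]. It remains to account for the mass that was moved.

Every item lies in a tight feasible set. Its coefficient is therefore at least that of any item of its GUB that is no heavier. So mass passed within a GUB can be returned without loss.

Suppose the mass of a big item $j$ was spread over $T$ kept items. The tight set found when $j$ is lifted meets at most $k-1$ of their GUBs. Hence $j$ can be exchanged for one of the $k$ kept items with the largest coefficients. So $\pi_j$ is at least the average of the $T$ coefficients minus $k/T$. The total loss is at most $k^2/T=\varepsilon$.

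Rescaling $\varepsilon$ completes the proof of Theorem 1. □

The theorem shows that facets with very large coefficients contribute little to the shape of $P$.

**Corollary 5.** *Let $P_\varepsilon$ be defined by $x\ge0$ and the facets of $P$ that have integer coefficients and right-hand side at most $(2n)^{c(\varepsilon)}$. Then $(1-\varepsilon)P_\varepsilon\subseteq P\subseteq P_\varepsilon$.*

## 3. An example

The facet in Theorem 1 cannot always be an LCI. We show this with a $(1,k)$-configuration of Padberg [17].

**Example 1**

Let $k\ge3$ and $b\ge k^3$, and consider

$$(b-k)x_0+\sum_{j=1}^{k^2}x_j\le b.$$

The point $x^*$ with all coordinates equal to $1-1/k$ satisfies this row. A minimal cover consists of item 0 and $k+1$ unit items. Any $k+2$ unit items fit together, so the other unit items get lifting coefficient zero. Since $(1-1/k)(k+2)\le k+1$, no LCI is violated.

On the other hand, the inequality

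$$(k^2-k)x_0+\sum_{j=1}^{k^2}x_j\le k^2 \tag{10}$$

is valid. It is tight at the set of all unit items, and at item 0 together with any $k$ of them, so it defines a facet. Its depth is $(1-1/k)(2-1/k)$, which tends to 2.

Coefficients that grow with $n$ are needed here. If a valid inequality has nonnegative integer coefficients and right-hand side at most $k$, then at most $k$ unit items occur in it. Its whole support is then feasible, so $x^*$ satisfies it.

Now give each unit item $j$ a partner $j'$ of weight 2, with the GUB constraint $x_j+x_{j'}\le1$. Then

$$(2k^2-k)x_0+\sum_{j=1}^{k^2}(x_j+2x_{j'})\le2k^2$$

defines a facet. Its tight sets are the set of all partners, and item 0 together with any selection of weight $k$. Without the GUB constraints it is not valid.

## 4. Selecting LCIs

Suppose first that the minimal cover $C$ is given. The LCI of a maximal independent set $S$ has left-hand side

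$$x^*(C)+\sum_{j\notin C}\beta_jx_j^*+x^*(S) \tag{11}$$

at $x^*$. Choosing the best lifting order therefore means finding an independent set of maximum weight $x^*(S)$, as observed in [15].

The proof below uses a standard zero-sum proximity argument; see [10]. Enumerating a few critical items is also the approach of Bienstock and Zuckerberg [5] to covering inequalities with bounded coefficients and right-hand side.

**Theorem 6.** *Fix $k$. Among the independent sets whose members all have $\beta_j<k$, one whose weight is at least $1-\varepsilon$ times the maximum can be found in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Put $h_j=1$ for $j\in C$ and $h_j=\beta_j+1\le k$ for the other items under consideration. A *selection* takes one item, possibly the empty one, from each GUB. A set $S$ is independent if and only if every selection $v$ from $C\cup S$ with $h(v)\ge r$ has $a(v)>b$.

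Let $S$ be optimal. For $\rho\ge0$, call a selection *$\rho$-optimal* if it minimizes $a_j-\rho h_j$ in every GUB. Raise $\rho$ from zero, changing one GUB at a time. We reach a $\rho$-optimal selection $v$ from $C\cup S$ with $r\le h(v)<r+k$, where $\rho$ is one of the ratios $(a_i-a_j)/(h_i-h_j)$.

Among the lightest selections with $h\ge r$, let $v^*$ be closest to $v$. Then $h(v^*)<r+k$. We claim that $v^*$ and $v$ differ in fewer than $2k$ GUBs.

The changes in $h$ lie in $[-k,k]$ and have their sum in $(-k,k)$. They can therefore be ordered so that all partial sums lie in $(-k,k]$. With $2k$ or more changes, two partial sums agree, so a nonempty set of changes sums to zero. By $\rho$-optimality, undoing those changes does not increase the weight. This contradicts the choice of $v^*$.

For each nonzero integer $i\in[-k,k]$ and each GUB $l$, let $t_{il}$ be the least change in weight of a move from $v$, within $C\cup S$ and GUB $l$, that changes $h$ by $i$. For each $i$, *mark* the $2k$ GUBs with the least finite $t_{il}$, or all of them if there are fewer. Put $\bar t_{il}=t_{il}$ if $l$ is marked for $i$. Otherwise let $\bar t_{il}$ be the largest marked value, or $\infty$ if fewer than $2k$ are marked.

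Let $\Delta$ be the least total change in weight of marked moves, in distinct GUBs, whose total change in $h$ is at least $r-h(v)$. Independence gives $a(v)+\Delta>b$.

There are $n^{O(k^2)}$ possibilities for $\rho$, $h(v)$, the marked GUBs and their values. We try them all. Given these data and an item $j$ of GUB $l$, say that $j$ *allows* an item $j'$ of the same GUB if

$$a_{j'}-a_j\ge\rho i\quad\text{and, when }i\ne0,\quad a_{j'}-a_j\ge\bar t_{il},\qquad\text{where }i=h_{j'}-h_j.$$

Consider selections $v'$ that allow all empty items and all members of $C$, and that satisfy

$$h(v')=h(v),\qquad a(v')>b-\Delta. \tag{12}$$

The set $S'$ of items outside $C$ allowed by such a $v'$ is independent. Indeed, $v'$ is $\rho$-optimal in $C\cup S'$, so some lightest selection with $h\ge r$ arises from it by fewer than $2k$ moves. Each unmarked move can be replaced in the count by a marked move with the same $i$, in an unused GUB and with no larger change in weight. That selection therefore weighs at least $a(v')+\Delta>b$.

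For the correct data, $v$ itself satisfies (12) and allows all of $S$. So it is enough to maximize the total mass of $S'$ subject to (12). This is a multiple-choice knapsack problem with one extra constraint whose coefficients are small.

Discard at the outset the items that are not independent by themselves. The optimum is then at least the largest remaining mass $x^*_{\max}$. Round the masses down to multiples of $\varepsilon x^*_{\max}/n$. Run through the GUBs, recording the largest weight for each pair of rounded mass and value of $h$. This solves the rounded problem in polynomial time. □

**Corollary 7.** *For each fixed $\varepsilon>0$, given a minimal cover $C$ and a rational $x^*\ge0$, one can find in polynomial time a lifting order whose LCI has at least $1-\varepsilon$ times the depth of every LCI from $C$.*

**Proof.** Apply Theorem 6 with $k=\lceil1/\varepsilon\rceil$, and lift the resulting set first. The items with $\beta_j\ge k$ contribute at most $\varepsilon\sum\beta_jx_j^*$ to the last term of (11). □

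The order is thus easy to choose approximately. The cover is not, at least when the weights may be large.

**Theorem 8.** *Fix $0<\varepsilon<1$. Even without GUB constraints, it is NP-hard to distinguish the following two cases for a point $x^*$ of the linear relaxation.*

*(a) Some LCI has depth at least $2-\varepsilon$.*

*(b) The point satisfies every valid lifting of every minimal cover inequality, even with real nonnegative coefficients.*

*It is also NP-hard to approximate within a factor $2-\varepsilon$ the maximum of a nonnegative linear function over the linear relaxation strengthened by all LCIs.*

**Proof.** Take a subset sum instance with positive integers $s_1,\dots,s_q\le T$ and target $T$. Let $k\ge\max(q,5/\varepsilon)$. Use the first knapsack of Example 1 with $b=k^3T+k^2-1$. Add $q$ *heavy* items with weights $k^3s_i$, on which $x^*$ is zero.

Suppose a subset sums to $T$. Its heavy items and all the unit items weigh $b+1$, so they form a minimal cover with $k^2<r\le k^2+q$. For this cover $\beta_0=r-k-1\ge k^2-k$. Each of its LCIs therefore has depth at least

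$$\frac{(1-1/k)(2k^2-k)}{k^2+q}\ge2-\frac5k\ge2-\varepsilon.$$

Suppose no subset sums to $T$. Then every feasible set of heavy items leaves room for all the unit items. There are three kinds of minimal cover.

- A cover without item 0 contains only heavy items. After one of them is removed, any unit item fits.
- Item 0 and one heavy item form a cover. Any unit item fits with item 0.
- Item 0 and $k+1$ unit items form a cover.

For the first two kinds, all unit items have coefficient zero in any lifting. The left-hand side at $x^*$ is then at most the coefficient of item 0, which is at most $r-1$. The third kind was treated in Example 1. So (b) holds.

For the last assertion, maximize the left-hand side of (10). The optimum is at most $k^2+q$ in the first case, and at least $(1-1/k)(2k^2-k)$ in the second. □

On these instances Theorem 1 returns a facet of depth close to 2 in both cases. A deep facet can thus be found in polynomial time even where it is NP-hard to tell whether any lifted cover facet is violated.

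## References

[1] E. Balas, "Facets of the knapsack polytope", *Math. Prog.* **8**, 146–164 (1975).

[2] E. Balas and E. Zemel, "Facets of the knapsack polytope from minimal covers", *SIAM J. Appl. Math.* **34**, 119–148 (1978).

[3] A. Basu, R. Hildebrand and M. Molinaro, "Minimal cut-generating functions are nearly extreme", *Math. Prog.* **172**, 329–349 (2018).

[4] D. Bienstock and B. McClosky, "Tightening simple mixed-integer sets with guaranteed bounds", *Math. Prog.* **133**, 337–363 (2012).

[5] D. Bienstock and M. Zuckerberg, "Simpler derivation of bounded pitch inequalities for set covering, and minimum knapsack sets", arXiv:1806.07435 (2018).

[6] E.A. Boyd, "A pseudopolynomial network flow formulation for exact knapsack separation", *Networks* **22**, 503–514 (1992).

[7] R. Chen and H. Zhu, "The complexity of recognizing facets for the knapsack polytope", arXiv:2211.03311 (2022).

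[8] W.-K. Chen and Y.-H. Dai, "On the complexity of sequentially lifting cover inequalities for the knapsack polytope", *Sci. China Math.* **64**, 211–220 (2021).

[9] V. Chvátal, W. Cook and D. Espinoza, "Local cuts for mixed-integer programming", *Math. Prog. Comp.* **5**, 171–200 (2013).

[10] F. Eisenbrand and R. Weismantel, "Proximity results and faster algorithms for integer programming using the Steinitz lemma", *ACM Trans. Algorithms* **16**, Article 5 (2020).

[11] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] Z. Gu, G.L. Nemhauser and M.W.P. Savelsbergh, "Lifted cover inequalities for 0–1 integer programs: Complexity", *INFORMS J. Comput.* **11**, 117–123 (1999).

[13] D. Klabjan, G.L. Nemhauser and C. Tovey, "The complexity of cover inequality separation", *Oper. Res. Lett.* **23**, 35–40 (1998).

[14] E.L. Lawler, "Fast approximation algorithms for knapsack problems", *Math. Oper. Res.* **4**, 339–356 (1979).

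[15] G.L. Nemhauser and P.H. Vance, "Lifted cover facets of the 0–1 knapsack polytope with GUB constraints", *Oper. Res. Lett.* **16**, 255–263 (1994).

[16] M.W. Padberg, "A note on zero-one programming", *Oper. Res.* **23**, 833–837 (1975).

[17] M.W. Padberg, "(1,k)-configurations and facets for packing problems", *Math. Prog.* **18**, 94–99 (1980).

[18] E. Zemel, "Easily computable facets of the knapsack polytope", *Math. Oper. Res.* **14**, 760–764 (1989).
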